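# A SHORT CONVERGENCE PROOF FOR A DESCENT HYBRID POLAK–RIBIÈRE–POLYAK CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the global convergence theorem of Babaie-Kafaki and Ghanbari for their hybrid Polak–Ribière–Polyak method with an Armijo-type line search. If the gradients stayed away from zero, the line search would force the norms of the search directions to infinity, and the update formula would then force them to decrease. As in the original theorem, the initial level set is assumed bounded, and the slopes $g_{k+1}^Td_k$ are assumed bounded above. Lipschitz continuity of the gradient is replaced by continuity. When the gradient is also Lipschitz continuous, a quantitative form of the argument gives an $O(\varepsilon^{-4})$ bound on the number of iterations needed to reach a gradient norm below $\varepsilon$.

**Mathematics Subject Classification.** 90C53, 49M37, 65K05.

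**Keywords.** Unconstrained optimization, conjugate gradient method, sufficient descent condition, Armijo-type line search, global convergence.

## 1. Introduction

Large smooth minimization problems are often solved by methods that store only a few vectors. Consider the problem

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1.1}$$

with $f:\mathbb{R}^n\to\mathbb{R}$ continuously differentiable, and the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=0,1,\ldots, \tag{1.2}$$

with step lengths $\alpha_k>0$. We write $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$, $s_k=\alpha_kd_k$ and $a^+=\max\{a,0\}$. All norms are Euclidean. The iteration stops if a gradient vanishes, so we suppose throughout that $g_k\neq0$.

The conjugate gradient (CG) method of Polak and Ribière [12] and Polyak [13] (PRP) takes

$$d_0=-g_0,\quad d_{k+1}=-g_{k+1}+\beta_k^{PRP}d_k,\quad \beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}.$$

Away from stationary points, a short step makes $\beta_k^{PRP}$ small, a feature that Gilbert and Nocedal [5] formalized as Property $(*)$. The directions need not point downhill, however, and many variants have been designed to enforce the sufficient descent condition

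$$g_k^Td_k\le-c\|g_k\|^2,\quad\forall k\ge0, \tag{1.3}$$

for some constant $c>0$. One of them is the method of Zhang, Zhou and Li [15] (ZZL), in which

$$d_0=-g_0,\quad d_{k+1}^{ZZL}=-g_{k+1}+\beta_k^{PRP}d_k-\frac{g_{k+1}^Td_k}{\|g_k\|^2}\,y_k. \tag{1.4}$$

Babaie-Kafaki and Ghanbari [1] combined (1.4) with a correction adapted from Dong *et al.* [4], and called the resulting method HCPRP. Their main result [1, Theorem 2.6] states that HCPRP with an Armijo-type line search satisfies $\liminf_{k\to\infty}\|g_k\|=0$. It assumes a bounded level set, a Lipschitz continuous gradient, and an upper bound on $g_{k+1}^Td_k$.

Their proof, the only one we know of, follows [15] and has three stages. First, a lemma bounds all the directions by solving a recurrence with a geometric series. Next, two cases are separated according to whether $\liminf\alpha_k$ vanishes. Finally, the mean-value theorem and the Lipschitz condition are applied at a rejected trial step.

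Several related results concern other methods or other line searches. Grippo and Lucidi [6] and Zhou [16] obtained convergence of the unmodified PRP method through suitable line searches. Li and Zhou [8] and Sun and Liu [14] strengthened the conclusion for ZZL by changing its line search. Li, Ni and Zhang [7] dispensed with Lipschitz continuity for a Wolfe-type method whose CG parameter is truncated to guarantee an angle condition. Iteration bounds for CG methods with restart tests are given in [3, 9].

Here we prove the theorem of [1] without any of the three stages above, and without the Lipschitz condition. We keep from [1, 15] the argument by contradiction and a Cauchy–Schwarz estimate of $\|d_{k+1}\|$. The change is to use the line search *first*, to show that $\|d_k\|\to\infty$. That step is a version of the classical continuity argument for Armijo rules (see [11] and [2, Section 1.2]). Once it is done, the gradient term of the update is negligible, and no recurrence remains to be solved.

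Section 2 contains the method and the complete proof. Section 3, which that proof does not use, derives iteration bounds under the Lipschitz condition. Section 4 concludes.

## 2. Convergence of the hybrid Polak–Ribière–Polyak method

Fix a parameter $t\ge\bar t>\frac14$. The HCPRP method of [1] uses $d_0=-g_0$ and

$$d_{k+1}=\begin{cases}-g_{k+1}+\beta_k^{CPRP}d_k, & g_{k+1}^Ty_k\ge0,\\[2pt] d_{k+1}^{ZZL}, & g_{k+1}^Ty_k<0,\end{cases} \tag{2.1}$$

where

$$\beta_k^{CPRP}=\beta_k^{PRP}-t\,\frac{(g_{k+1}^Td_k)^+}{\|g_k\|^4}\left(\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|}\right)^2.$$

For completeness, we begin with the descent property [1, Theorem 2.1] and its original computation.

**Theorem 2.1.** *The HCPRP directions satisfy* (1.3) *with $c=1-\frac{1}{4\bar t}$, whatever the step lengths.*

*Proof.* The case $k=0$ is clear. In the second branch of (2.1), the last two terms of (1.4) cancel in the inner product with $g_{k+1}$, so $g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2$. In the first branch, put $\xi=\beta_k^{PRP}g_{k+1}^Td_k/\|g_{k+1}\|^2$. Since $\beta_k^{PRP}\ge0$,

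$$\frac{g_{k+1}^Td_{k+1}}{\|g_{k+1}\|^2}=-1+\xi-t(\xi^+)^2\le-1+\frac1{4t}\le-c. \qquad\square$$

Besides continuous differentiability, we need only one assumption on $f$.

**Assumption 2.2.** The level set $\Omega=\{x\in\mathbb{R}^n\mid f(x)\le f(x_0)\}$ is bounded.

Thus $\Omega$ is compact and $f$ attains a minimum value $f_*$. The result for Wolfe steps [1, Theorem 2.3], stated there without proof, follows at once. It uses only the first Wolfe condition.

**Theorem 2.3.** *Let Assumption* 2.2 *hold. Suppose that, for some constants $\delta,\alpha^*>0$, the HCPRP steps satisfy $f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k$ and $\alpha_k\ge\alpha^*$ for all $k$. Then $\|g_k\|\to0$.*

*Proof.* Summing over $k$ and using (1.3) gives $c\delta\alpha^*\sum_k\|g_k\|^2\le f(x_0)-f_*$. $\square$

The main theorem concerns the following rule, taken from [15].

**Line search 2.4.** Given $\rho,\delta\in(0,1)$, let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\ldots\}$ such that

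$$f(x_k+\alpha d_k)\le f(x_k)-\delta\alpha^2\|d_k\|^2. \tag{2.2}$$

By the definition of the derivative, for any $x,d\in\mathbb{R}^n$,

$$\nabla f(x)^Td<0\ \Longrightarrow\ f(x+\alpha d)<f(x)-\delta\alpha^2\|d\|^2\ \text{ for all small }\alpha>0. \tag{2.3}$$

In particular, the rule is well defined by Theorem 2.1. As in [1], we suppose that there is a constant $\Gamma>0$ with

$$(g_{k+1}^Td_k)^+\le\Gamma,\quad\forall k\ge0. \tag{2.4}$$

**Theorem 2.5.** *Let $f$ be continuously differentiable, and let Assumption* 2.2 *hold. If the HCPRP method with Line search* 2.4 *satisfies* (2.4), *then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Suppose instead that $\|g_k\|\ge\varepsilon>0$ for all $k$. By (2.2), the iterates lie in $\Omega$ and $\delta\|s_k\|^2\le f(x_k)-f(x_{k+1})\to0$. Since $\nabla f$ is bounded and uniformly continuous on the compact set $\Omega$, the sequence $\{g_k\}$ is bounded and $y_k\to0$.

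We claim that $\|d_k\|\to\infty$. Otherwise $(x_k,d_k)\to(x,d)$ along a subsequence, and $\nabla f(x)^Td\le-c\varepsilon^2<0$ by (1.3). Fix a power $\alpha$ of $\rho$ for which the strict inequality in (2.3) holds. By continuity, this same $\alpha$ satisfies (2.2) for all large $k$ in the subsequence, so $\alpha_k\ge\alpha$ for those $k$. Then $\alpha_kd_k\to0$ gives $d=0$, which contradicts $\nabla f(x)^Td<0$.

In either branch of (2.1), the Cauchy–Schwarz inequality and (2.4) give

$$\frac{\|d_{k+1}\|}{\|d_k\|}\le\frac{\|g_{k+1}\|}{\|d_k\|}+\frac{2\|g_{k+1}\|\,\|y_k\|}{\|g_k\|^2}+\frac{t\Gamma\|y_k\|^2}{\|g_k\|^4}. \tag{2.5}$$

All three terms on the right tend to zero. Hence $\|d_k\|$ is eventually decreasing, which contradicts $\|d_k\|\to\infty$. $\square$

Theorem 2.5 contains [1, Theorem 2.6]: the method, the line search and the conclusion are the same, and the hypotheses are a subset of those in [1].

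**Remark 2.6.** Condition (2.4) enters only through the last term of (2.5). For the ZZL method, (1.3) holds with $c=1$ and that term is absent. The same proof therefore gives the convergence of ZZL with Line search 2.4 for every continuously differentiable $f$ satisfying Assumption 2.2, without (2.4).

## 3. Iteration bounds

Comparing consecutive directions also gives a rate, provided that we restore the remaining hypothesis of [1]: there are an open convex set $\Omega_0\supset\Omega$ and a constant $L>0$ such that

$$\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|,\quad\forall x,z\in\Omega_0. \tag{3.1}$$

Define

$$\kappa=\min\left\{c^2,\frac{\rho c}{L+\delta}\right\},\qquad A=2L+\frac1\kappa,\qquad \Delta=\frac{f(x_0)-f_*}{\delta}.$$

**Theorem 3.1.** *Let Assumption* 2.2 *and* (3.1) *hold, and let the steps be given by Line search* 2.4. *Suppose that $N\ge1$ and $\|g_k\|\ge\varepsilon>0$ for $k=0,\ldots,N$. For the HCPRP method, if* (2.4) *holds, then*

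$$N\le\max\left\{\frac{4A^2\Delta}{c^2\varepsilon^2},\ \frac{2t\Gamma L^2\Delta}{c\,\varepsilon^4}\right\}.$$

*For the ZZL method, with $c=1$ and without* (2.4), *we have $N\le A^2\Delta/\varepsilon^2$.*

*Proof.* We start with the standard lower bound on the step length. Put $\hat\alpha=c\|g_k\|^2/\big((L+\delta)\|d_k\|^2\big)$. If $\alpha\in[0,\hat\alpha]$ and $x_k+\alpha d_k\in\Omega_0$, then the mean-value theorem, (1.3) and (3.1) give

$$f(x_k+\alpha d_k)-f(x_k)\le-c\alpha\|g_k\|^2+L\alpha^2\|d_k\|^2\le-\delta\alpha^2\|d_k\|^2,$$

so $x_k+\alpha d_k\in\Omega$. Since $\Omega_0$ is open and $\Omega$ is closed, the set of such $\alpha$ is both open and closed in $[0,\hat\alpha]$. It contains $0$, so it is the whole interval. Thus (2.2) holds on $[0,\hat\alpha]$, and $\alpha_k\ge\min\{1,\rho\hat\alpha\}$.

Let $r_k=\|d_k\|/\|g_k\|$. Then $r_0=1$, and $r_k\ge c$ by (1.3). The bound on $\alpha_k$ now gives $\alpha_k\|d_k\|^2\ge\kappa\|g_k\|^2$, that is,

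$$\frac1{r_k}\le\frac{\|s_k\|}{\kappa\|g_k\|}.$$

Multiply (2.5) by $\|g_k\|/\|g_{k+1}\|$, so that its first term becomes $1/r_k$. Using $\|y_k\|\le L\|s_k\|$, we obtain

$$\frac{r_{k+1}}{r_k}\le\frac{A\|s_k\|}{\varepsilon}+\frac{t\Gamma L^2\|s_k\|^2}{\varepsilon^4},\quad 0\le k<N.$$

By (2.2), $\sum_k\|s_k\|^2\le\Delta$. Since $c\le1$, the arithmetic–geometric mean and Cauchy–Schwarz inequalities yield

$$c\le r_N^{1/N}\le\frac1N\sum_{k=0}^{N-1}\frac{r_{k+1}}{r_k}\le\frac A\varepsilon\sqrt{\frac\Delta N}+\frac{t\Gamma L^2\Delta}{N\varepsilon^4}.$$

One of the last two terms is at least $c/2$, which proves the first bound. For ZZL, the last term is absent and $c=1$, which proves the second. $\square$

These bounds count iterations, not function evaluations. We do not claim that the exponent $4$ is sharp.

## 4. Conclusions

The convergence of HCPRP under the Armijo-type line search comes from two incompatible facts about a run whose gradients stay away from zero: $\|d_k\|\to\infty$ and $\|d_{k+1}\|/\|d_k\|\to0$. Deriving them in this order removes the boundedness lemma, the case distinction on the step lengths, the mean-value estimate and the Lipschitz hypothesis of the original proof. The bounded level set and the slope condition (2.4) are retained from [1]. Under the full hypotheses of [1], the same comparison gives an $O(\varepsilon^{-4})$ iteration bound. For ZZL it gives $O(\varepsilon^{-2})$, and (2.4) is not needed.
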